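# Protecting All Neighbors at Once: Tight Bounds for Probabilistic Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate differential privacy tolerates a separate set of exceptional outputs for each pair of adjacent databases. *Probabilistic* differential privacy, in the form stated by Dwork, Rothblum and Vadhan, tolerates one exceptional set per database, which must serve for all of its neighbors. Their composition and boosting theorems are proved for the first notion. We determine how far they extend to the second.

Advanced composition fails for the stronger notion, but the failure can be repaired. Every $(\varepsilon,\delta)$-differentially private mechanism on $n$ rows is within statistical distance $\eta$ of a (not necessarily efficient) mechanism with $(\varepsilon',\eta)$-probabilistic privacy, where $\eta$ does not depend on the size of the finite data universe. For fixed $\varepsilon,\varepsilon'$, we prove that the best possible worst-case $\eta$ is $\Theta(\min\{1,n^2\sqrt\delta\})$ if $\varepsilon<\varepsilon'<2\varepsilon$, and $\Theta(\min\{1,n^2\delta\})$ if $\varepsilon'>2\varepsilon$.

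Some dependence on $n$ remains however the mechanism is designed. Using Plünnecke's inequality, we show that for every set of linear queries and every norm, probabilistic privacy is essentially no more accurate than *pure* privacy once $n\gtrsim(|X|/\varepsilon)\log(|X|/\varepsilon)$ and $\delta\le\varepsilon/4\le1/4$, where $X$ is the universe. For such $\varepsilon,\delta$, large $k$, and $n\gtrsim(k/\varepsilon)^2$, the optimal worst-case error for $k$ counting queries under probabilistic privacy is $\Theta(\sqrt{k\min\{k,\log(n/\delta)\}}/\varepsilon)$.

## 1 Background and Summary of Results

**Two Relaxations of Differential Privacy.** The guarantee of $(\varepsilon,\delta)$-differential privacy is often described as $\varepsilon$-differential privacy that fails with probability $\delta$. This description hides a choice in the order of quantifiers. In the standard definition, two adjacent databases are fixed before the mechanism runs. *Probabilistic differential privacy* [15, 10] fixes only the true database. Except with probability $\delta$, the output must be about as likely under *every* neighbor as under the truth. An observer may then read the output first, and only afterwards choose a person and a hypothesis about that person's data.

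Dwork, Rothblum and Vadhan [7] state both relaxations (Definitions 2.2 and 2.3 there), and note that the probabilistic one is strictly stronger. Their advanced composition theorem, and the synopsis generators that they obtain by boosting, provide the weaker one.

The obvious way to strengthen these results is to bound the privacy loss for each pair [13] and take a union bound over the neighbors. For $n$ rows from a universe $X$, this multiplies $\delta$ by about $n|X|$. When rows have many attributes, that factor cancels the benefit of advanced composition. Nor is the union bound at fault: the composition of $k$ mechanisms, each $\varepsilon$-differentially private, can have loss at least $k\varepsilon/2$ against some neighbor on every output (Proposition 6.1).

**Summary of Results.** Our main result is that a slight change to the mechanism removes the dependence on $|X|$ entirely. We find the cost of this change up to constant factors, and show that a dependence on $n$ is inherent.

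**Repairing a Mechanism.** Call $\mathcal M'$ an *$(\varepsilon',\eta)$-repair* of $\mathcal M$ if it has $(\varepsilon',\eta)$-probabilistic privacy and its output is $\eta$-close to that of $\mathcal M$ on every database. Let $\eta^*$ be the infimum of those $\eta$ for which every $(\varepsilon,\delta)$-differentially private mechanism on $n$ rows, over every finite universe, has such a repair. Theorems 3.1 and 4.1 show that for all $n\ge2$ and $0<\delta\le1$,

$$\eta^*=\begin{cases}\Theta\big(\min\{1,\ n^2\sqrt\delta\}\big)&\text{if }\varepsilon<\varepsilon'<2\varepsilon,\\[2pt] \Theta\big(\min\{1,\ n^2\delta\}\big)&\text{if }\varepsilon'>2\varepsilon>0,\end{cases}$$

with constants depending only on $\varepsilon$ and $\varepsilon'$.

Thus there is a phase transition at $2\varepsilon$. Moreover, the customary rule $\delta\ll1/n$, which suggests a union bound over people, is not enough: the true cost is a union bound over *pairs* of people. On the other hand, if $\varepsilon$ is bounded, $n$ is polynomial and $\delta$ is negligible, then the two relaxations agree up to negligible changes in $\varepsilon$ and in the output distribution. Our repairs are information-theoretic, and we do not determine $\eta^*$ at the endpoints $\varepsilon'\in\{\varepsilon,2\varepsilon\}$.

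**From Probabilistic to Pure Privacy.** Could a mechanism designed from scratch avoid paying for $n$? We show that for linear queries it cannot. Fix any such queries and any norm for measuring error, and suppose that $\delta\le1/4$ and $n\ge(4|X|/\gamma)\ln(2|X|/\gamma)$. Then every synopsis generator with $(\varepsilon,\delta)$-probabilistic privacy yields an additive-noise mechanism with *pure* privacy $\varepsilon+4\delta+7\gamma$. The error grows only by an additive term that does not depend on the number of queries, other than through their sensitivity in the chosen norm (Theorem 5.1). The proof rests on Plünnecke's inequality from additive combinatorics.

**Composition, Boosting, and Optimal Error.** After repair, $k$-fold composition has probabilistic privacy $(\varepsilon,\delta)$, for $\varepsilon\le1$, when each step has pure privacy of order $\varepsilon/\sqrt{k\log(n/\varepsilon\delta)}$. The boosted synopsis generators of [7] keep their accuracy bounds, with $O(\log(n/\varepsilon))$ added to the security parameter. Finally, for $\delta\le\varepsilon/4\le1/4$, large $k$ and $n\gtrsim(k/\varepsilon)^2$, the optimal worst-case error for $k$ counting queries is

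$$\Theta\Big(\sqrt{k\cdot\min\{k,\ \log(n/\delta)\}}\,\big/\,\varepsilon\Big)$$

(Theorem 6.5). So the noise must *grow* with the number of participants, until it reaches the level required by pure privacy.

Earlier work, and the ideas that we borrow from it, are reviewed in Appendix A.

## 2 Preliminaries and Definitions

A database is a tuple $x\in X^n$, where $X$ is finite. We let $\mathrm{dist}(x,x')$ be the number of rows in which $x$ and $x'$ differ, and call them *adjacent* if it is at most 1. Mechanisms have countable range. For a mechanism $\mathcal M$ we write $p_x(y)=\Pr[\mathcal M(x)=y]$ and $p_x(S)=\Pr[\mathcal M(x)\in S]$. The complement of a set $S$ of outputs is $\bar S$, statistical distance is $\Delta$, and $t_+=\max\{t,0\}$. Two nonnegative numbers are *within a factor* $\Lambda$ if each is at most $\Lambda$ times the other.

**Definition 2.1 (Differential Privacy).** Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for every $S$. A mechanism is *$(\varepsilon,\delta)$-DP* if $p_x,p_{x'}$ are $(\varepsilon,\delta)$-indistinguishable whenever $x,x'$ are adjacent. When $\delta=0$ we say that it is *$\varepsilon$-DP*, or *pure*.

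Applying the definition $r$ times shows that databases at distance at most $r$ have $(r\varepsilon,\ re^{(r-1)\varepsilon}\delta)$-indistinguishable outputs. We refer to this as group privacy.

**Definition 2.2 (Probabilistic Differential Privacy, as in [7]).** A mechanism is *$(\varepsilon,\delta)$-pDP* if every database $x$ has a set $\mathcal S_x$ of outputs such that $p_x(\bar{\mathcal S}_x)\le\delta$, and $p_x(y),p_{x'}(y)$ are within a factor $e^\varepsilon$ for all $y\in\mathcal S_x$ and all $x'$ adjacent to $x$.

Every $(\varepsilon,\delta)$-pDP mechanism is $(\varepsilon,\delta)$-DP. Some authors give the same name to a weaker notion, in which $\mathcal S_x$ may depend on $x'$. We never do.

**Definition 2.3 (Repair).** $\mathcal M'$ is an *$(\varepsilon',\eta)$-repair* of $\mathcal M$ if it is $(\varepsilon',\eta)$-pDP and $\Delta(\mathcal M(x),\mathcal M'(x))\le\eta$ for all $x$. The range of $\mathcal M'$ may contain new symbols.

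For a single pair of distributions, passing to pointwise bounds is standard (cf. [13]).

**Lemma 2.1.** *Let $P,P'$ be $(\varepsilon,\delta)$-indistinguishable and $0<\gamma\le1$. Each of the sets $T=\{y:P(y)>e^{\varepsilon+\gamma}P'(y)\}$ and $T'=\{y:P'(y)>e^{\varepsilon+\gamma}P(y)\}$ has $P$-probability at most $2\delta/\gamma$.*

*Proof.* We have $P(T)\le e^\varepsilon P'(T)+\delta\le e^{-\gamma}P(T)+\delta$, and $1-e^{-\gamma}\ge\gamma/2$. Symmetrically $P'(T')\le2\delta/\gamma$, and $P(T')\le P'(T')$. □

**Queries and synopses.** A set of $k$ queries is a map $Q:X^n\to\mathbb R^k$. It is *linear* if $Q(x)=\sum_ia_{x_i}$ for some vectors $(a_u)_{u\in X}$. It consists of *counting queries* if, in addition, $a_u\in\{0,1\}^k$. Counts are not normalized.

A *synopsis generator* is a mechanism $\mathcal M$ together with a reconstruction map $R$ from its range to $\mathbb R^k$. It is *$\lambda$-accurate* in a norm $\|\cdot\|$ if $\Pr[\|R(\mathcal M(x))-Q(x)\|\le\lambda]\ge1/2$ for every $x$. Privacy is required only of $\mathcal M$. This matters because post-processing need not preserve pDP [16].

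## 3 Repair Theorems

In this section we construct repairs whose parameters do not involve $|X|$. After an overview, we give the construction in Figure 1 and its guarantees in Theorem 3.1.

**The Setup.** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on $X^n$. We aim for likelihood ratios of at most $\Lambda=e^{\varepsilon'}$.

**Overview.** Fix an output $y$, and view $p_x(y)$ as a function of $x$. Every database may have a neighbor at which this function is much too large or too small. So we cannot simply declare $y$ exceptional for $x$ when this happens. Instead we change the value *at the neighbor*.

Suppose that each database $x$ has chosen a set $G_x$ of outputs to be protected. For $y\in G_x$, it demands that its neighbors keep their probability of $y$ within a factor $\Lambda$ of $p_x(y)$. A database may receive an enormous number of demands. But each demand is an interval, and intervals that meet pairwise have a common point. Hence it suffices to make the sets $G_x$ consistent between databases at distance at most *two*. Two such databases agree outside some pair of rows, and there are fewer than $n^2$ pairs, however large $X$ is.

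**Notation.** Fix an element $\star\in X$. For $J\subseteq[n]$, let $x^J$ be $x$ with the rows in $J$ overwritten by $\star$, and let $x^i=x^{\{i\}}$. A family of output sets $(G_x)_{x\in X^n}$ is *$(\Lambda,\beta)$-consistent* if:

- (a) $p_x(y)\le\Lambda^rp_{x'}(y)$ whenever $\mathrm{dist}(x,x')=r\le2$ and $y\in G_x\cap G_{x'}$;
- (b) $p_x(y)\le\Lambda p_{x^i}(y)$ whenever $y\in G_x$ and $i\in[n]$;
- (c) $p_x(\bar G_x)\le\beta$ for all $x$.

> **Repair**$(\mathcal M,\Lambda,\beta)$
>
> Given: a database $x$ and a $(\Lambda,\beta)$-consistent family $(G_z)$. Set $\xi=e^\varepsilon\beta+n\delta$.
>
> 1. For each output $y$, let $I_x(y)$ be the intersection of the intervals $[p_z(y)/\Lambda,\ \Lambda p_z(y)]$ over all $z$ adjacent to $x$ with $y\in G_z$. If there is no such $z$, let $I_x(y)=[0,\infty)$.
> 2. Let $g_x(y)$ be the point of $I_x(y)$ nearest to $p_x(y)$.
> 3. Output each $y$ with probability $g_x(y)/(1+\xi)$. With the remaining probability, output a new symbol.
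>
> Figure 1: **Repairing a mechanism**

**Theorem 3.1 (Repair).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on $X^n$, and let $0<\gamma\le1$. Then $\mathcal M$ has both*

1. *a $\big(2\varepsilon+2\gamma,\ \ 22e^{2\varepsilon}n^2\,\delta/\gamma\big)$-repair, and*
2. *an $\big(\varepsilon+\gamma,\ \ 22e^{2\varepsilon}n^2\sqrt{\delta/\gamma}\big)$-repair.*

The statement about negligible $\delta$ in Section 1 is Part 2 with $\gamma=\sqrt\delta$.

*Proof of Theorem 3.1.* We first analyze Figure 1, and then supply two consistent families.

**Claim 3.2.** *Given a $(\Lambda,\beta)$-consistent family with $\Lambda\ge1$, Figure 1 defines a $(\ln\Lambda,\,2\xi)$-repair of $\mathcal M$.*

*Proof.* Any two databases $z,z'$ used in Step 1 are at distance at most 2. By (a), $p_z(y)/\Lambda\le\Lambda p_{z'}(y)$. So every left endpoint is at most every right endpoint, and $I_x(y)$ is nonempty.

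Suppose $y\in G_x$. Then (a) puts $p_x(y)$ in $I_x(y)$, so $g_x(y)=p_x(y)$. Moreover, for any $x'$ adjacent to $x$, the interval contributed by $x$ is among those defining $I_{x'}(y)$. Therefore

$$g_x(y)\text{ and }g_{x'}(y)\text{ are within a factor }\Lambda.\tag{1}$$

Now let $y$ be arbitrary. If $g_x(y)>p_x(y)$, then $g_x(y)=p_z(y)/\Lambda$ for some $z$ with $y\in G_z$ that agrees with $x$ outside some row $i$. Since $z^i=x^i$, condition (b) gives $g_x(y)\le p_{x^i}(y)$. In all cases, then,

$$g_x(y)\le e^\varepsilon p_x(y)+\sum_{i=1}^n\big(p_{x^i}(y)-e^\varepsilon p_x(y)\big)_+ .$$

Sum over $y\notin G_x$. The first term contributes at most $e^\varepsilon\beta$, and by privacy each of the other $n$ terms contributes at most $\delta$. Thus $g_x$ has mass at most $\xi$ outside $G_x$, and at most $1+\xi$ in total. So Step 3 is well defined.

The new mechanism gives $G_x$ probability at least $(1-\beta)/(1+\xi)\ge1-2\xi$. Together with (1), this shows that it is $(\ln\Lambda,2\xi)$-pDP. On $G_x$ its probabilities are pointwise at most $p_x$, so its statistical distance from $\mathcal M(x)$ is also at most $2\xi$. □

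For $|J|\in\{1,2\}$, a *flat in direction $J$* is a set of the form $\{z:z^J=x^J\}$. There are $n+\binom n2\le n^2$ directions, and each database lies in one flat of each direction. By group privacy, any two members of a flat in direction $J$ have $(|J|\varepsilon,\delta_2)$-indistinguishable outputs, where $\delta_2=2e^\varepsilon\delta$.

**Part 1.** Take $\Lambda=e^{2\varepsilon+2\gamma}$. Put $y$ in $G_x$ if $p_x(y)$ and $p_{x^J}(y)$ are within a factor $e^{|J|\varepsilon+\gamma}$ for every direction $J$. Condition (b) is immediate. If $x,x'$ differ exactly on $J$, then $x^J=x'^J$. So for $y\in G_x\cap G_{x'}$, their probabilities are within a factor $e^{2|J|\varepsilon+2\gamma}\le\Lambda^{|J|}$, which is (a).

By Lemma 2.1, condition (c) holds with $\beta=4n^2\delta_2/\gamma=8e^\varepsilon n^2\delta/\gamma$. Hence $2\xi\le18e^{2\varepsilon}n^2\delta/\gamma$.

**Part 2.** Comparing through $x^J$ is what doubled $\varepsilon$. The next lemma, proved in Appendix B, avoids the use of a reference point. Its bound does not depend on the number of distributions.

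**Lemma 3.3.** *Let $(P_a)$ be a finite family of pairwise $(\varepsilon,\delta)$-indistinguishable distributions, and let $0<\gamma\le1$. There are sets $G_a$ with $P_a(\bar G_a)\le4\sqrt{2\delta/\gamma}$ such that $P_a(y)\le e^{\varepsilon+\gamma}P_b(y)$ whenever $y\in G_a\cap G_b$.*

We may assume $\delta\le\gamma$, since otherwise Part 2 is vacuous. Take $\Lambda=e^{\varepsilon+\gamma}$, and apply Lemma 3.3 to each flat with parameters $(|J|\varepsilon,\delta_2)$. Let $G_x$ be the intersection of the sets that $x$ receives from its flats, with the outputs that violate (b) removed.

Condition (a) holds because $e^{|J|\varepsilon+\gamma}\le\Lambda^{|J|}$. By Lemmas 3.3 and 2.1,

$$p_x(\bar G_x)\le4n^2\sqrt{2\delta_2/\gamma}+2n\delta/\gamma\le10e^\varepsilon n^2\sqrt{\delta/\gamma}.$$

Taking this as $\beta$ gives $2\xi\le22e^{2\varepsilon}n^2\sqrt{\delta/\gamma}$. □

## 4 Lower Bounds for Repair

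We now show that the factor $n^2$, the square root, and the threshold $2\varepsilon$ in Theorem 3.1 are all necessary.

**The Setup.** Let $E$ be the set of unordered pairs from $[n]$, and let $m=\binom n2$. For a finite alphabet $\Sigma$, take $X=\Sigma^{n-1}$. A *labeling* $z\in\Sigma^E$ is identified with the database whose $i$-th row lists the labels of the pairs containing $i$. Most databases are not labelings, since two rows may disagree about the label that they share. We use two facts.

- **(F1)** Labelings at distance $r$ differ on at most $\binom r2$ pairs. Labelings that differ on exactly one pair are at distance 2. Both statements hold because changing the label of $\{i,j\}$ changes exactly rows $i$ and $j$.
- **(F2)** Every database $x$ is adjacent to at most two labelings. If $x$ is a labeling, this follows from (F1). Otherwise some rows $i,j$ disagree, and an adjacent labeling must replace one of them. It is then determined by its other $n-1$ rows.

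**Overview.** Labelings that differ on one pair have a common neighbor. If they give an output very different probabilities, that neighbor cannot be close to both, so the output must be exceptional for one of them. We arrange for such conflicts to occur separately for each of the $m$ pairs. The difficulty is to keep the mechanism private on databases that are not labelings, where one row touches $n-1$ pairs. We do this by letting the mechanism depend only on nearby labelings. By (F1), these agree on all but a constant number of pairs.

**Theorem 4.1 (Optimality of Repair).** *For all $\varepsilon,\varepsilon'>0$ there is $c=c(\varepsilon,\varepsilon')>0$ such that the following hold for all $n\ge2$ and $0<\delta\le1$.*

1. *Some $(\varepsilon,\delta)$-DP mechanism on $n$ rows, over a finite universe, has no $(\varepsilon',\eta)$-repair with $\eta<c\min\{1,n^2\delta\}$.*
2. *If $\varepsilon'<2\varepsilon$, then some such mechanism has no $(\varepsilon',\eta)$-repair with $\eta<c\min\{1,n^2\sqrt\delta\}$.*

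*Proof of Theorem 4.1.* We begin by showing that consistency at distance two, which was sufficient in Section 3, is also necessary.

**Claim 4.2.** *Suppose that $\mathcal M$ has an $(\varepsilon',\eta)$-repair, and let $0<\theta\le1$. There are sets $F_x$ with $p_x(\bar F_x)\le6\eta/\theta$ such that $p_x(y)\le e^{2\varepsilon'+2\theta}p_{x'}(y)$ whenever $\mathrm{dist}(x,x')\le2$ and $y\in F_x\cap F_{x'}$.*

*Proof.* Let $p'_x$ and $\mathcal S_x$ be the distributions and protected sets of the repair. Let $F_x$ consist of the $y\in\mathcal S_x$ for which $p_x(y),p'_x(y)$ are within a factor $e^\theta$. The distributions $p_x,p'_x$ are $(0,\eta)$-indistinguishable. So $p_x(\bar{\mathcal S}_x)\le2\eta$, and Lemma 2.1 gives $p_x(\bar F_x)\le2\eta+4\eta/\theta$.

If $y\in F_x\cap F_{x'}$ and $w$ is adjacent to both $x$ and $x'$, then $p'_x(y)\le e^{\varepsilon'}p'_w(y)\le e^{2\varepsilon'}p'_{x'}(y)$. The claim follows. □

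Call $(x,y)$ *exceptional* if $y\notin F_x$.

**Part 1: the mechanism.** Take $\Sigma=\{\pm1\}$, $r=\lceil(2\varepsilon'+3)/\varepsilon\rceil$ and $\alpha=\min\{1,m\delta/(2r^2)\}$. For each database $x$, fix a nearest labeling $z(x)$, and let $d(x)$ be its distance from $x$. Set

$$s_e(x)=(r-d(x))_+\cdot z(x)_e\qquad(e\in E).$$

With probability $1-\alpha$ the mechanism outputs $\perp$. Otherwise it picks $e\in E$ uniformly and outputs $(e,b)$, where $b\in\{\pm1\}$ has probability $1/(1+\exp(-\varepsilon b\,s_e(x)))$.

**Privacy.** Let $x,x'$ be adjacent, so that $|d(x)-d(x')|\le1$. If either distance is at least $r$, then $|s_e(x)-s_e(x')|\le1$ for every $e$. Otherwise $\mathrm{dist}(z(x),z(x'))\le2r-1$, and by (F1) the same inequality holds for all but at most $2r^2$ pairs $e$.

When it holds, the probability of $(e,b)$ changes by a factor of at most $\exp(\varepsilon)$. One of the remaining pairs is output with probability at most $2r^2\alpha/m\le\delta$. So the mechanism is $(\varepsilon,\delta)$-DP.

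**Cost of repair.** Apply Claim 4.2 with $\theta=1$. Match each triple $(z,e,b)$, where $z$ is a labeling, with the triple obtained by flipping $z_e$. The two labelings are at distance 2, and their probabilities of $(e,b)$ are in ratio $\exp(\varepsilon r)>\exp(2\varepsilon'+2)$. Hence at least half of all triples are exceptional.

It follows that some labeling has at least $m$ exceptional outputs $(e,b)$. Each has probability at least $\alpha/(m(1+\exp(\varepsilon r)))$. Thus $6\eta\ge\alpha/(1+\exp(\varepsilon r))$, which proves Part 1.

**Part 2: the mechanism.** Take $\Sigma=[D]$, where $D=\max\{4m,\lceil11/\sqrt\delta\rceil\}$. An output is either $\perp$ or a pair $y=(u,v)$ of labelings. Let $\pi$ be the uniform distribution on such pairs.

Let $V_y^+$ be the set of labelings that agree with $u$ on at least one pair and with $v$ on none. Define $V_y^-$ by exchanging $u$ and $v$. These two sets are disjoint. Put

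$$\phi^\pm_y(x)=\big(2-\mathrm{dist}(x,V_y^\pm)\big)_+,\qquad p_x(y)=c_0\,\pi(y)\exp\big(\varepsilon\phi_y^+(x)-\varepsilon\phi_y^-(x)\big),$$

where $c_0=e^{-2\varepsilon}(1-e^{-\varepsilon})$ and the distance to an empty set is infinite. Then $p_x(y)\le(1-e^{-\varepsilon})\pi(y)$. The remaining probability goes to $\perp$, so $p_x(\perp)\in[e^{-\varepsilon},1]$.

**Privacy.** Let $x,x'$ be adjacent. Their probabilities of $\perp$ are within a factor $e^\varepsilon$. Let $T$ be the set of labelings adjacent to $x$ or to $x'$. By (F2), $|T|\le4$. Any two members of $T$ are at distance at most 3, so by (F1) they differ on at most 3 pairs.

Each of $\phi_y^+,\phi_y^-$ changes by at most 1 between $x$ and $x'$. If $p_x(y)>e^\varepsilon p_{x'}(y)$, both must change. Then $T$ contains some $z\in V_y^+$ and some $z'\in V_y^-$.

Fix distinct $z,z'\in T$. For this event to occur, $u$ must agree with $z$ on a pair where $z$ and $z'$ differ, and $v$ must agree with $z'$ on such a pair. Under $\pi$ the labelings $u,v$ are independent, so this has probability at most $(3/D)^2$. There are at most 12 choices of $(z,z')$, and $p_x(y)\le\pi(y)$. The offending outputs therefore have probability at most $108/D^2\le\delta$, and the mechanism is $(\varepsilon,\delta)$-DP.

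**Cost of repair.** Apply Claim 4.2 with $\theta=\min\{1,\varepsilon-\varepsilon'/2\}$, so that $2\varepsilon'+2\theta<4\varepsilon$. Let $W^+$ be the set of $(z,y)$ for which the labeling $z$ agrees with $u$ on exactly one pair and with $v$ on none. Define $W^-$ symmetrically.

Changing that one label from its value in $u$ to its value in $v$ is a bijection $(z,y)\mapsto(z',y)$ from $W^+$ to $W^-$. Here $\mathrm{dist}(z,z')=2$. Distinct labelings are at distance at least 2, so $(\phi_y^+,\phi_y^-)$ equals $(2,0)$ at $z$ and $(0,2)$ at $z'$. Hence $p_z(y)=e^{4\varepsilon}p_{z'}(y)$, and one of $(z,y),(z',y)$ is exceptional. So there are at least $|W^+|$ exceptional choices of $(z,y)$.

Now draw a uniform labeling $z$ and an independent $y\leftarrow\pi$. Since $p_z(y)\ge c_0e^{-2\varepsilon}\pi(y)$ and $D\ge4m$,

$$\frac{6\eta}{\theta c_0e^{-2\varepsilon}}\ \ge\ \Pr[(z,y)\text{ is exceptional}]\ \ge\ \Pr[(z,y)\in W^+]=\frac mD\Big(1-\frac1D\Big)^{2m-1}\ge\frac m{2D}.$$

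Finally, $m/D=\Omega(\min\{1,n^2\sqrt\delta\})$, which proves Part 2. □

## 5 From Probabilistic to Pure Privacy

Theorem 4.1 applies only to mechanisms that stay statistically close to a given one. The limitation in this section applies to every pDP synopsis generator for linear queries.

**The Setup.** Fix a universe of size $N\ge2$, linear queries $Q(x)=\sum_ia_{x_i}$, and any norm on $\mathbb R^k$. Let $\rho>0$ satisfy $\|a_u-a_v\|\le\rho$ for all $u,v\in X$.

**Overview.** Changing a row moves the histogram of the database by a vector in $B=\{\mathbf e_u-\mathbf e_v:u,v\in X\}$, where the $\mathbf e_u$ are the unit vectors. Probabilistic privacy controls all of these moves at once. From this we extract a set $A$ of histograms, all with nearly the same answers, whose sumset $A+B$ is barely larger than $A$.

Pure privacy needs more, namely control of any number of consecutive moves. Iterating Definition 2.2 does not provide it, because an output that is protected for $x$ may be exceptional for a neighbor of $x$. The missing control comes from the fact that moves commute. Write $tB$ for the $t$-fold sumset of $B$, with $0B=\{0\}$.

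**Plünnecke's Inequality** ([18], in the form due to Petridis [17])**.** *If $A,B$ are finite nonempty subsets of an abelian group and $|A+B|\le K|A|$, then there is a nonempty $A'\subseteq A$ such that $|A'+tB|\le K^t|A'|$ for all integers $t\ge0$.*

**Theorem 5.1 (Probabilistic to Pure).** *Let $\varepsilon\ge0$, $0\le\delta\le1/4$, $0<\gamma\le1$ and $n\ge(4N/\gamma)\ln(2N/\gamma)$. Suppose that $Q$ has a $\lambda$-accurate $(\varepsilon,\delta)$-pDP synopsis generator on $X^n$. Put $\varepsilon^*=\varepsilon+4\delta+7\gamma$. Then there is a random vector $Z$ such that:*

1. *the mechanism $x\mapsto Q(x)+Z$ is $\varepsilon^*$-DP, for databases of any size;*
2. *for every integer $t\ge0$, $\ \Pr\big[\|Z\|>\lambda+\rho/\gamma+\rho t\big]\le(\varepsilon^*/\gamma)e^{-\gamma t}$.*

*Proof of Theorem 5.1.* Let $H=\{h\in\mathbb Z^X:\sum_uh_u=n\}$. Its nonnegative elements are the *histograms*. Write $Q(h)=\sum_uh_ua_u$ for $h\in\mathbb Z^X$. Note that $0\in B$ and $B=-B$. Set $K=e^{\varepsilon+4\delta+6\gamma}$.

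**Claim 5.2.** *There are an output $y$ and a finite nonempty set $A\subseteq H$ such that $|A+B|\le K|A|$, and $\|R(y)-Q(h)\|\le\lambda+\rho/\gamma$ for all $h\in A$.*

*Proof.* We multiply three weights on $H$, and take a level set of the product.

*Staying among histograms.* Fix $\star\in X$, and let $L=\lceil\gamma^{-1}\ln(2N/\gamma)\rceil$, so that $n\ge2LN$. Let $\psi^+(j)=e^{-\gamma|j-L|}$ for integers $0\le j\le2L$, and let $\psi^+(j)=0$ otherwise. Let $\psi$ agree with $\psi^+$, except that $\psi(0)=\psi(2L)=0$. Put

$$\omega(h)=\prod_{u\ne\star}\psi(h_u),\qquad\omega^+(h)=\prod_{u\ne\star}\psi^+(h_u).$$

Every $h\in H$ with $\omega^+(h)>0$ is a histogram. A move $b\in B$ changes at most two coordinates, each by 1, so

$$\omega(h+b)\le e^{2\gamma}\omega^+(h).\tag2$$

Also $\sum_j\psi(j)\ge1$ and $2e^{-\gamma L}\le\gamma/N$, so

$$\sum_h\omega^+(h)\le(1+\gamma/N)^{N-1}\sum_h\omega(h)\le e^\gamma\sum_h\omega(h).\tag3$$

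*Privacy.* For a histogram $h$, let $x$ be a uniformly random database with that histogram, and put

$$f_y^+(h)=\mathrm E\,[p_x(y)],\qquad f_y(h)=\mathrm E\big[p_x(y)\cdot\mathbf 1\{y\in\mathcal S_x\}\big].$$

Both are zero on the rest of $H$. If $h$ and $h+b$ are histograms, their random databases can be coupled to be adjacent: apply one uniform permutation to a fixed adjacent pair. Definition 2.2 then gives

$$f_y(h+b)\le e^\varepsilon f_y^+(h).\tag4$$

*Accuracy.* Let $w_y(h)$ be $1-\gamma(\|R(y)-Q(h)\|-\lambda)/\rho$, truncated to $[0,1]$. It equals 1 if the error is at most $\lambda$, and it vanishes if the error exceeds $\lambda+\rho/\gamma$. Moreover,

$$w_y(h+b)\le w_y(h)+\gamma.\tag5$$

Now define $\Phi_y=\omega f_yw_y$ and $\Phi_y^+=e^{\varepsilon+2\gamma}\omega^+f_y^+(w_y+\gamma)$. If $\omega(h+b)>0$, then both $h$ and $h+b$ are histograms. So (2), (4) and (5) give

$$\Phi_y(h+b)\le\Phi_y^+(h)\qquad\text{for all }h\in H,\ b\in B.\tag6$$

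We compare the total masses. For a histogram $h$, let $W(h)=\sum_yf_y^+(h)w_y(h)$. By accuracy, $1/2\le W(h)\le1$. Hence

$$\sum_yf_y(h)w_y(h)\ge W(h)-\delta\ge(1-2\delta)W(h)\ge e^{-4\delta}W(h),$$

$$\sum_yf_y^+(h)(w_y(h)+\gamma)=W(h)+\gamma\le e^{2\gamma}W(h).$$

By (3), and since $\omega^+\ge\omega$,

$$\sum_h\omega^+W\le\sum_h\omega W+(e^\gamma-1)\sum_h\omega\le(2e^\gamma-1)\sum_h\omega W\le e^{2\gamma}\sum_h\omega W.$$

Together these give $\sum_{y,h}\Phi_y^+(h)\le K\sum_{y,h}\Phi_y(h)$, where the right side is positive and finite. So some $y$ has $\Phi_y\not\equiv0$ and $\sum_h\Phi_y^+(h)\le K\sum_h\Phi_y(h)$.

For this $y$ and $s>0$, let $A_s=\{h:\Phi_y(h)>s\}$, a finite set. By (6), $A_s+B\subseteq\{h:\Phi_y^+(h)>s\}$. Therefore

$$\int_0^\infty|A_s+B|\,ds\le\sum_h\Phi_y^+(h)\le K\int_0^\infty|A_s|\,ds.$$

So some nonempty $A_s$ has $|A_s+B|\le K|A_s|$. On this set $w_y>0$, which gives the error bound. □

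Let $A'\subseteq A$ be given by Plünnecke's inequality. For $h\in H$, let $d(h)$ be the least $j$ with $h\in A'+jB$. Draw $\mathbf h\in H$ with probability proportional to

$$\nu(h)=\sum_{j\ge0}e^{-\varepsilon^*j}\,\mathbf 1\{h\in A'+jB\}=\frac{e^{-\varepsilon^*d(h)}}{1-e^{-\varepsilon^*}},$$

and set $Z=R(y)-Q(\mathbf h)$. The $j$-th term has total mass at most $e^{-\varepsilon^*j}K^j|A'|=e^{-\gamma j}|A'|$, so $\nu$ can be normalized.

**Privacy.** We have $|d(h+b)-d(h)|\le1$ for $b\in B$. So releasing the histogram of $x$ minus $\mathbf h$ is $\varepsilon^*$-DP. The vector $Q(x)+Z$ is a function of that release.

**Accuracy.** If $d(\mathbf h)\le t$, then $\|Z\|\le\lambda+\rho/\gamma+\rho t$. The total mass of $\nu$ is at least $|A'|/(1-e^{-\varepsilon^*})$. Its mass on $\{d>t\}$ is at most $|A'|e^{-\gamma t}/(1-e^{-\gamma})$. By concavity, $(1-e^{-\varepsilon^*})/(1-e^{-\gamma})\le\varepsilon^*/\gamma$, and the tail bound follows. □

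## 6 Applications to Composition and Query Release

We first carry the results of [7] over to probabilistic privacy. We then use Theorem 5.1 to show that the resulting dependence on $n$ is optimal for composition and for counting queries.

### 6.1 Composition and Boosting

Without a repair, there is no advanced composition theorem for Definition 2.2.

**Proposition 6.1.** *For all $n,k\ge1$ and $\varepsilon_0>0$, there are $k$ mechanisms, each $\varepsilon_0$-DP, whose composition is not $(\varepsilon,\delta)$-pDP for any $\varepsilon<k\varepsilon_0/2$ and $\delta<1$.*

*Proof.* Take $X=\{\pm1\}^k$. The $j$-th mechanism reports the $j$-th bit of the first row, with odds $e^{\varepsilon_0}:1$ of being correct. Fix any database $x$ and any joint output $y$. Replacing the first row by $y$, or by $-y$, gives two neighbors of $x$ whose probabilities of $y$ are in ratio $e^{k\varepsilon_0}>e^{2\varepsilon}$. So $\mathcal S_x$ must be empty. □

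This is consistent with [7, Theorem 3.3], where each pair of databases is chosen before the corresponding output is drawn.

**Corollary 6.2.** *Let $0<\varepsilon,\delta\le1$ and $\delta_0=\varepsilon\delta/(150n^2)$. Every $(\varepsilon/4,\delta_0)$-DP mechanism on $X^n$ has an $(\varepsilon,0.98\,\delta)$-repair. In particular, this holds for the adaptive composition, on one database, of $k$ mechanisms that are each $\varepsilon_0$-DP, provided that*

$$\varepsilon_0\le\frac{\varepsilon}{10\sqrt{k\ln(1/\delta_0)}}.$$

*Proof.* Apply Theorem 3.1, Part 1, with $\gamma=\varepsilon/4$, and note that $88\sqrt e/150<0.98$. By [7, Theorem 3.3], the composition is $(\varepsilon_1,\delta_0)$-DP for $\varepsilon_1=\varepsilon_0\sqrt{2k\ln(1/\delta_0)}+k\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon/4$. □

Theorem 5.4 of [7] gives, for any set $\mathcal Q$ of queries of sensitivity $\rho$, an $(\varepsilon,e^{-\kappa})$-DP synopsis generator. Except with probability $e^{-\kappa}$, its maximum error is at most

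$$\lambda(\varepsilon,\kappa)=\tilde O\Big(\sqrt{n\log|X|}\cdot\rho\cdot\log^{3/2}|\mathcal Q|\cdot\kappa^{3/2}/\varepsilon\Big).$$

**Corollary 6.3 (Boosted Synopses with Probabilistic Privacy).** *For $0<\varepsilon\le1$ and $\kappa>0$, every such $\mathcal Q$ has an $(\varepsilon,e^{-\kappa})$-pDP synopsis generator whose maximum error is at most $\lambda(\varepsilon/4,\ \kappa+\ln(150n^2/\varepsilon))$, except with probability $e^{-\kappa}$.*

*Proof.* Apply Corollary 6.2 with $\delta=e^{-\kappa}$. The failure probability is at most $\delta_0+0.98\,\delta\le\delta$. □

The same substitution applies to the error bound for counting queries in [7, Theorem 5.5]. We do not claim to preserve the running times.

### 6.2 A Hard Set of Counting Queries

The *RMS norm* on $\mathbb R^k$ is $\|\cdot\|_2/\sqrt k$. It is at most the maximum norm. Bounds of the following kind are known [11, 6, 19]. We prove one that covers pure and approximate privacy together, over a small universe.

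**Lemma 6.4.** *For integers $192\le s\le k$, there are $k$ counting queries over a universe of size at most $k2^s$ with the following property. If $0<\varepsilon\le12$, $\delta\le\varepsilon e^{-s}$ and $n\ge k/\varepsilon$, then no $(\varepsilon,\delta)$-DP synopsis generator for them is $\sqrt{sk}/(400\varepsilon)$-accurate in the RMS norm.*

*Proof.* Let $m$ be the largest power of two with $sm\le k$, so that $k<2sm$. Let $\mathsf H$ be an $m\times m$ Hadamard matrix, and take $X=\{\pm1\}^s\times[m]$. For $(i,l)\in[s]\times[m]$, a query counts the rows $(u,j)$ with $u_i\mathsf H_{lj}=1$. Any remaining queries are identically zero.

Let $L=\lfloor s/(16\varepsilon)\rfloor\ge s/(32\varepsilon)$. For a uniformly random $U\in\{\pm1\}^{s\times m}$ with columns $U_j$, form a database with $L$ copies of each row $(U_j,j)$, padded with fixed rows. The matrix of true answers is $(L/2)\,U\mathsf H^{\mathsf T}$ plus a known matrix.

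Suppose that the RMS error is at most $\lambda=\sqrt{sk}/(400\varepsilon)$, and note that $\lambda\le L\sqrt m/8$. Inverting $\mathsf H$ gives an estimate of $U$ whose total squared error is at most $4\lambda^2k/(L^2m)\le sm/8$. Its signs are wrong in at most $sm/8$ entries, so at least half of the columns have at most $s/4$ wrong signs. For a $\lambda$-accurate generator, some fixed column $j$ is therefore recovered this well with probability at least $1/4$.

Now replace the $L$ rows that hold $U_j$ by fixed rows. The output becomes independent of $U_j$, and by Hoeffding's inequality the recovery probability is at most $e^{-s/8}$. Group privacy gives

$$\tfrac14\le e^{L\varepsilon}\big(e^{-s/8}+L\delta\big)\le e^{-s/16}+\tfrac s{16}\,e^{-15s/16},$$

which is false for $s\ge192$. □

### 6.3 Putting It Together

**Theorem 6.5 (Optimal Error).** *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/4$, $k\ge C$ and $n\ge(Ck/\varepsilon)^2$, and put*

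$$\lambda^*=\sqrt{k\cdot\min\{k,\ln(n/\delta)\}}\,/\,\varepsilon.$$

1. *Any $k$ queries of sensitivity 1, over any finite universe, have an $(\varepsilon,\delta)$-pDP synopsis generator that is $O(\lambda^*)$-accurate in the maximum norm.*
2. *There are $k$ counting queries for which every $\lambda$-accurate $(\varepsilon,\delta)$-pDP synopsis generator has $\lambda=\Omega(\lambda^*)$, even in the RMS norm.*

*Proof.* **Upper bound.** Adding noise with density proportional to $e^{-\varepsilon\|z\|_\infty}$ is $\varepsilon$-DP, and has expected maximum error $k/\varepsilon$ [11, 19]. Ghazi, Kumar and Manurangsi [9] give, for $\varepsilon\le1$ and $\delta\le1/2$, an $(\varepsilon,\delta)$-DP mechanism for $k$ sensitivity-1 queries with expected maximum error $O(\sqrt{k\ln(1/\delta)}/\varepsilon)$. We round the outputs of both mechanisms to integers.

If $\ln(n/\delta)\ge k$, use the first. Otherwise run the second with parameters $(\varepsilon/4,\delta_0)$, where $\ln(1/\delta_0)=O(\ln(n/\delta))$, and repair it by Corollary 6.2. By Markov's inequality, the error before repair is $O(\lambda^*)$ with probability at least $3/4$. The repair lowers this probability by at most $\delta\le1/4$.

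**Lower bound.** Suppose first that $\delta\le1/n$. Then $\varepsilon\ge n^{-1/2}\ge\sqrt\delta$, so $\ln(\varepsilon/\delta)\ge\frac12\ln(1/\delta)\ge\frac14\ln(n/\delta)$. Since pDP implies DP, Lemma 6.4 applies with $s=\min\{k,\lfloor\frac14\ln(n/\delta)\rfloor\}$, which is at least 192 for large $C$. This gives the bound.

Now suppose that $\delta>1/n$, so that $\ln(n/\delta)\le2\ln n$. Take the queries of Lemma 6.4 with $s=\min\{k,\lfloor\frac14\log_2n\rfloor\}$. Their universe has size $N\le kn^{1/4}$, and hence $N/\varepsilon\le n^{3/4}$.

For large $C$, we may therefore apply Theorem 5.1 in the RMS norm, with $\rho=1$, $\gamma=\varepsilon$ and $t=\lceil4/\varepsilon\rceil$. It gives a $12\varepsilon$-DP mechanism whose error exceeds $\lambda+6/\varepsilon$ with probability at most $12e^{-4}<1/2$. By Lemma 6.4,

$$\lambda+6/\varepsilon>\sqrt{sk}/(4800\varepsilon).$$

For large $C$ this implies $\lambda=\Omega(\lambda^*)$. □

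**Consequences.** In the range of Theorem 6.5, if $k\ge\ln(n/\delta)$, then the bound on $\varepsilon_0$ in Corollary 6.2 is optimal up to a constant factor. To see this, answer each of the $k$ hard queries with $\varepsilon_0$-DP two-sided geometric noise, which has variance at most $2/\varepsilon_0^2$. The RMS error is at most $\sqrt8/\varepsilon_0$ with probability at least $3/4$. An $(\varepsilon,\delta)$-repair would thus be $(\sqrt8/\varepsilon_0)$-accurate, forcing $\varepsilon_0=O(1/\lambda^*)$.

Theorem 6.5 also shows that Theorem 5.1 needs $n$ to be large in terms of $N$. With $s=k$, the queries of Lemma 6.4 have $N=2^k$ and require error $\Omega(k/\varepsilon)$ under pure privacy. For fixed $\varepsilon$ and $\delta$, probabilistic privacy allows error $o(k/\varepsilon)$ whenever $(Ck/\varepsilon)^2\le n\le N^{o(1)}$.

## A Additional Related Work

For one pair of databases, approximate privacy is well understood. Lemma 2.1 of [7] shows that two indistinguishable distributions are statistically close to a pair with bounded likelihood ratio. Kasiviswanathan and Smith [13] bound the probability of a large privacy loss, and Kairouz, Oh and Viswanath [12] find the optimal composition theorem. In these results the modification or exceptional event depends on the pair. Theorem 3.1 makes a single modification that serves every database and all of its neighbors. We know of no earlier conversion to Definition 2.2, for general $n$, whose parameters are independent of both the universe and the range.

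The closest precedent is the case $n=1$. Bun, Nelson and Stemmer [2] show that approximate local randomizers can be replaced by pure ones. Cheu and Ullman [3] show that an $(\varepsilon,\delta)$-private randomizer is close to a $2\varepsilon$-private one. The use of a fixed reference input in Part 1 of Theorem 3.1 comes from this line of work. Clipping a value to an intersection of intervals is the usual method of Lipschitz extension. Cummings and Durfee [4] and Linder et al. [14] use related constructions based on sub-databases, applied to query values rather than output probabilities.

Reducing mechanisms for linear queries to additive noise by averaging over histograms is due to Bhaskara et al. [1]. That reduction stays within one notion of privacy, whereas Theorem 5.1 passes from probabilistic to pure privacy.

For $k$ counting queries, Hardt and Talwar [11] and De [6] proved lower bounds under pure privacy. Steinke and Ullman [19] proved the bound $\Omega(\sqrt{k\log(1/\delta)}/\varepsilon)$ under approximate privacy, and it was matched in [5, 9]. Lemma 6.4 combines the group-privacy arguments of these lower bounds with the Hadamard reconstruction of Dwork and Yekhanin [8]. The new feature of Theorem 6.5 is the tight dependence on $\log n$, which has no counterpart under pure or approximate privacy.

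## B Repair, Continued

Here we supply the proof deferred from Section 3.

*Proof of Lemma 3.3.* Let $\Lambda=e^{\varepsilon+\gamma}$ and $\tau=\sqrt{2\delta/\gamma}$. The lemma is trivial if $\tau=0$ or $\tau\ge1$, so assume $0<\tau<1$. Call a family of sets $(G_a)$ *valid* if $P_a(y)\le\Lambda P_b(y)$ whenever $y\in G_a\cap G_b$.

We first show that for every distribution $\mu$ on the indices, some valid family satisfies

$$\sum_a\mu_aP_a(\bar G_a)\le2\tau.\tag7$$

For each $y$, let $t_y$ be the least $t$ with $\mu\{b:P_b(y)\le t\}\ge\tau$. Put $y$ in $G_a$ if $t_y\le P_a(y)\le\Lambda t_y$. This family is valid.

The indices with $P_a(y)<t_y$ have $\mu$-measure less than $\tau$. The mean of $P_a(y)$ over them is at most its mean over all indices. So their contribution to (7) is at most $\sum_y\tau\sum_a\mu_aP_a(y)=\tau$.

If instead $P_a(y)>\Lambda t_y$, then $P_a(y)>\Lambda P_b(y)$ for a set of indices $b$ of $\mu$-measure at least $\tau$. By Lemma 2.1, the contribution of these terms is at most

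$$\frac1\tau\sum_{a,b}\mu_a\mu_b\,P_a\{y:P_a(y)>\Lambda P_b(y)\}\le\frac1\tau\cdot\frac{2\delta}\gamma=\tau.$$

This proves (7).

The valid families form a compact set in the product topology, and the vector $(P_a(\bar G_a))_a$ depends continuously on the family. The convex hull of these vectors is therefore a compact convex set in a finite-dimensional space. By (7) and the minimax theorem, there is a random valid family $(\mathbf G_a)$ with $\mathrm E[P_a(\bar{\mathbf G}_a)]\le2\tau$ for every $a$.

Finally, let $G_a=\{y:\Pr[y\in\mathbf G_a]>1/2\}$. By Markov's inequality, $P_a(\bar G_a)\le4\tau$. If $y\in G_a\cap G_b$, then $y\in\mathbf G_a\cap\mathbf G_b$ with positive probability, and so $P_a(y)\le\Lambda P_b(y)$. □
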